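# Agnostic Clustering from Pairwise Queries: Optimal Query Complexity and a Sublinear-Time Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the query complexity of clustering with arbitrary errors in the pairwise labels. A learner may ask whether any two of $n$ items are similar. It must return a partition into at most $k$ clusters whose number of disagreements with all the labels, queried or not, is within a factor $1+\varepsilon$ of the minimum. Earlier algorithms use $n\cdot\mathrm{poly}(k,1/\varepsilon,\log n)$ queries. We show that the optimal number is

$$\Theta\!\left(\frac{nk}{\varepsilon}+\frac{n}{\varepsilon^2}\right)$$

once $n$ exceeds a fixed polynomial in $k/\varepsilon$. For smaller $n$, the same expression, capped at $n^2$, is correct up to a power of $\log(k/\varepsilon)$. Our main algorithm runs in time linear in its query bound, plus a term independent of $n$. The proofs combine a reduction to a small set of ambiguous items with a variance-adaptive rule for placing one item.

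## 1 Introduction

In entity resolution and crowdsourced categorization, the available supervision is often a judgment about two items: they belong together, or they do not. These judgments are expensive, and they are rarely consistent with any partition. Correlation clustering [4] handles the inconsistency by seeking the partition that contradicts the fewest judgments. This paper asks how many judgments must be bought to find a nearly optimal partition into $k$ clusters.

We work in the agnostic active learning model of Ailon, Begleiter and Ezra [1]. The labels are fixed and arbitrary, so repeating a question does not help. The guarantee is multiplicative, so the learner must be very accurate on nearly consistent instances, even when the cluster sizes are far apart. Ailon et al. showed that $n\cdot\mathrm{poly}(k,1/\varepsilon,\log n)$ queries suffice. To our knowledge, the optimal dependence on $n$, $k$ and $\varepsilon$ has remained open.

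**Our Contributions.** Write $B=k/\varepsilon+1/\varepsilon^2$.

1. We prove that every algorithm needs $\Omega(\min\{n^2,nB\})$ queries.
2. We give an algorithm with $O(nB)+\mathrm{poly}(k/\varepsilon)$ queries, which is optimal up to a constant for $n\ge k^6\varepsilon^{-2}\log^2(k/\varepsilon)$. Its running time is $O(nB)+\exp(\widetilde O(k^3/\varepsilon^2))$.
3. For every $n$, we show that $O(nB\log^5(k/\varepsilon))$ queries suffice.

**Our Techniques.** We first find at most $2k$ groups of items, called cores, that a nearly optimal clustering does not split. Only $O(\sqrt{k\,\mathrm{OPT}})$ items lie outside the cores, where $\mathrm{OPT}$ is the optimal cost. Additive errors on these items can therefore be charged to $\mathrm{OPT}$.

We solve the problem on a small weighted sample of the remaining items, and then replace the sample by the actual items, one at a time. Each placement may lose a factor $1+\varepsilon$. We pay for this in advance by giving the sample $1+\varepsilon$ times its natural weight, which keeps the losses from accumulating.

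Placing one item is a best-arm problem with $k$ arms and unknown variances. Its useful feature is that the weighted variances sum to at most the loss of the best arm. Elimination at a variance-weighted median exploits this and needs only $O(B)$ queries.

## 2 Preliminaries

Let $V$ be a set of $n$ items, with $2\le k\le n$ and $0<\varepsilon\le1/2$. Each unordered pair has a label $A_{uv}\in\{0,1\}$, and we call the pairs labeled $1$ edges. A query reveals one label. The cost of a clustering is the number of edges it separates plus the number of non-edges it joins. A $k$-clustering is a map $\sigma:V\to[k]$, and $\sigma^\star$ denotes one of minimum cost $\mathrm{OPT}$.

Let $Q(n,k,\varepsilon)$ be the smallest worst-case number of queries of a randomized algorithm that, on every input, returns a $k$-clustering of cost at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$. The letters $c,C$ denote positive universal constants that may change from line to line.

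**A normalized comparison.** Let $d(\sigma,\tau)$ count the pairs joined by exactly one of two clusterings. Exactly one of the two errs on each such pair, so

$$d(\sigma,\tau)\le \mathrm{cost}(\sigma)+\mathrm{cost}(\tau).\tag{1}$$

It is therefore enough to estimate cost differences with an error proportional to distance. This principle underlies [1]. The following selection rule is a form of the normalized elimination rule of Cao and Krishnamurthy [6].

**Lemma 1 (Normalized comparison).** *Given $r$ clusterings, $O(r^2\varepsilon^{-2}\log(2r/\delta))$ queries suffice to select, with probability at least $1-\delta$, one whose cost is within a factor $1+\varepsilon$ of the best of them.*

**A lower bound.** The benchmark for our algorithms is the following.

**Theorem 2 (Lower bound).** *For $\varepsilon\le1/900$ and all $2\le k\le n$,*

$$Q(n,k,\varepsilon)\ge c\min\left\{n^2,\ \frac{nk}{\varepsilon}+\frac n{\varepsilon^2}\right\}.$$

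Appendix A contains the proof. The term $n/\varepsilon^2$ comes from two clusters hidden in dense noise. The term $nk/\varepsilon$ comes from $k$ sparse clusters, where finding even one neighbor of an item takes about $k/\varepsilon$ queries.

**Prior results.** With all labels available, Giotis and Guruswami [10] gave a polynomial-time approximation scheme for fixed $k$. Karpinski and Schudy [14] reduced its running time to $n^2\exp(\mathrm{poly}(k/\varepsilon))$. The closest results to ours are the query bound of [1] and the work of Ailon and Karnin [3], who combined an approximation scheme with a sublinear number of queries.

**Related work.** When the number of clusters is unrestricted, query-efficient algorithms incur an additive error [5, 9]. Mazumdar and Saha [17] study recovery of a planted partition when answers are flipped independently. General bounds for agnostic active learning [12, 13] involve the star number, which is of order $n^2$ here when $k\ge3$.

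Several of our ingredients have precedents. We start from the Pivot algorithm [2], stopped early as in [5, 9]. Separating clear items from ambiguous ones appears in [14], and our cores resemble the atoms of [7]. Greedy extension of a labeled sample goes back to [11, 15]. Our placement rule builds on median elimination [8], and Zhou and Tian [18] study arm selection with unequal known variances. Sampling isolated regions at higher rates, which we do for Theorem 6, is a central idea of Hanneke [12].

## 3 Results

The first step identifies the items that need individual attention. Given disjoint sets called *cores*, say that a clustering *respects* them if it splits none of them. Let $\mathrm{OPT}'$ be the minimum cost of a $k$-clustering that respects the cores.

**Lemma 3 (Cores).** *With $O(nk\log(1/\varepsilon))$ queries and time, one can find a clustering $\tau$, possibly with more than $k$ clusters, and at most $2k$ cores contained in distinct clusters of $\tau$. If $U$ is the set of items outside the cores, then with probability at least $0.9$,*

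$$\mathrm{cost}(\tau)\le C\,\mathrm{OPT},\qquad |U|^2\le Ck\,\mathrm{OPT},\qquad \mathrm{OPT}'\le(1+C\varepsilon)\mathrm{OPT}.\tag{2}$$

The rest of the algorithm works with weighted clusterings. A *weighted clustering* is a function $z:V\times[k]\to[0,\infty)$, where $z(u,j)$ is the mass of item $u$ in cluster $j$. Define

$$L(v,j;z)=\sum_{u\ne v}\Big[z(u,j)(1-A_{uv})+\sum_{b\ne j}z(u,b)A_{uv}\Big],$$

$$\mathrm{cost}(z)=\frac12\sum_{v,j}z(v,j)L(v,j;z),\qquad \phi_z(v)=\min_jL(v,j;z).$$

Write $\delta_{v,j}$ for a unit mass at $(v,j)$. Identifying $\sigma$ with $\sum_v\delta_{v,\sigma(v)}$ recovers the original cost.

> **Algorithm 1: Cluster**
>
> 1. Apply Lemma 3. Set $N=|U|$ and $s=\lceil k^3\varepsilon^{-2}\log(k/\varepsilon)\rceil$.
> 2. If $N\le s$, let the *seeds* be all of $U$. Otherwise draw $s$ seeds independently and uniformly from $U$.
> 3. Query all pairs of seeds. By sampling, estimate the edge density between each core and every other core or seed. Use enough samples that all errors are at most $\varepsilon/8$ with probability $0.99$.
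> 4. Assign each core and each seed to a cluster so as to minimize the estimated cost of $z^{\rm core}+Ny$. Here $z^{\rm core}$ gives each core item unit mass, and $y$ is the uniform probability measure on the assigned seeds. If $N\le s$, return this assignment.
> 5. Set $z=z^{\rm core}+(1+\varepsilon)Ny$. For each $v\in U$, in uniformly random order, do
> $$z\leftarrow z-(1+\varepsilon)y,\qquad j\leftarrow\mathrm{Place}(v,z),\qquad z\leftarrow z+\delta_{v,j}.$$
> 6. Return $z$, which is now a $k$-clustering.

Pairs inside a core contribute a constant in step 4, so they need not be estimated.

**Placing one item.** Fix $v$ and $z$, and let $w_j=\sum_{u\ne v}z(u,j)$. A *sample* from cluster $j$ is the label $A_{uv}$ of an item $u\neq v$ drawn with probability $z(u,j)/w_j$. If $p_j$ is its mean, then

$$L(v,j;z)=\sum_iw_ip_i+w_j(1-2p_j).\tag{3}$$

A *discord count of size $m$* for $j$ is obtained by drawing $m$ independent pairs of samples from $j$ and counting the pairs whose answers differ. A cluster with $w_j=0$ is never sampled, and we set $p_j$, $a_j$, its counts and its scores to zero.

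> **Algorithm 2: Place**
>
> Let $m_0=\lceil C/\varepsilon\rceil$ and $m_r=\lceil2^{r/8}m_0\rceil$. Take a discord count $X_j$ of size $m_0$ for each $j$, and set
> $$W=\frac1{m_0}\sum_jw_jX_j,\qquad a_j=\frac{w_j}{\max\{w_j,W\}},\qquad q_j=1+a_jX_j.$$
> Return $\mathrm{Select}([k],0)$.
>
> **Score$(j,r)$.** Take a fresh discord count $X$ of size $m_r$. Let $\hat p$ be the mean of $\lceil m_r(1+a_jX)\rceil$ further samples. Return $w_j(1-2\hat p)$.
>
> **Select$(\mathcal A,r)$.** Order $\mathcal A$ by increasing $\mathrm{Score}(\cdot,r)$. Let $\Pi$ be the shortest prefix with $q(\Pi)\ge q(\mathcal A)/2$, and let $j$ be its last element. If $\Pi=\{j\}$, return $j$. Otherwise let $j'=\mathrm{Select}(\Pi\setminus\{j\},r+1)$, and return whichever of $j,j'$ has the smaller fresh $\mathrm{Score}(\cdot,r)$.

**Theorem 4 (Placement).** *For every $v$ and $z$, Algorithm 2 makes $O(B)$ queries in expectation and returns a cluster $J$ with*

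$$\mathbb E\,L(v,J;z)\le(1+\varepsilon)\phi_z(v).$$

The procedure needs no knowledge of $\phi_z(v)$, and its guarantee holds however unequal the weights are. It leads to our main result.

**Theorem 5 (Optimal query complexity).** *Algorithm 1, run with $\varepsilon$ divided by a universal constant, returns a $(1+\varepsilon)$-approximate $k$-clustering with probability at least $2/3$ within*

$$O\!\left(\frac{nk}{\varepsilon}+\frac n{\varepsilon^2}+\frac{k^6\log^2(k/\varepsilon)}{\varepsilon^4}\right)$$

*queries and $O(nB)+\exp(\widetilde O(k^3/\varepsilon^2))$ time. In particular, if $\varepsilon\le1/900$ and $n\ge k^6\varepsilon^{-2}\log^2(k/\varepsilon)$, then*

$$Q(n,k,\varepsilon)=\Theta\!\left(\frac{nk}{\varepsilon}+\frac n{\varepsilon^2}\right).$$

Time is measured with unit-cost arithmetic and random sampling. The success probability can be raised to $1-\delta$ by making $O(\log(1/\delta))$ runs and applying Lemma 1. Theorems 4 and 5 are proved in Appendix B.

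### 3.1 Deferred Results

The last term in Theorem 5 dominates when $n$ is small relative to $k/\varepsilon$. A second algorithm covers that range at the price of logarithmic factors. It uses exhaustive search, so the guarantee concerns queries only.

**Theorem 6 (All parameter ranges).** *For all $2\le k\le n$ and $\varepsilon\le1/2$,*

$$Q(n,k,\varepsilon)\le C\min\{n^2,\ nB\log^5(k/\varepsilon)\}.$$

The algorithm and its analysis appear in Appendix D.

## 4 Examples and Comparisons

| Result | Queries for a $(1+\varepsilon)$-approximation |
|---|---|
| Approximation schemes [10, 14] | $O(n^2)$ |
| Ailon, Begleiter and Ezra [1] | $n\cdot\mathrm{poly}(k,1/\varepsilon,\log n)$ |
| Theorem 5 | $O(nB)+\mathrm{poly}(k/\varepsilon)$ |
| Theorem 6 | $O(nB\log^5(k/\varepsilon))$ |
| Theorem 2 | $\Omega(\min\{n^2,nB\})$ |

**Comparison with Ailon et al.** Their method repeatedly improves a current clustering, sampling for each item a prescribed number of pairs in each relevant cluster. Giving all $k$ clusters the $1/\varepsilon^2$ samples that a close comparison requires would already cost $nk/\varepsilon^2$. Our bound shows that this product is unnecessary. For $k\le1/\varepsilon$ and large $n$, finding $k$ clusters takes the same order of queries as finding two.

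**Comparison with approximation schemes.** For fixed $k$ and $\varepsilon$, Theorem 5 takes $O(n)$ time, while [14] takes $O(n^2)$. The exponential term in our running time is also additive.

**Nearly consistent labels.** Algorithm 1 calls Place only on $U$. On the event (2), its expected number of queries is

$$O\big(nk\log(1/\varepsilon)+B\sqrt{k\,\mathrm{OPT}}+s^2\big).$$

For fixed $k,\varepsilon$ and $\mathrm{OPT}=o(n^2)$, the leading term thus depends only logarithmically on the accuracy.

**Non-adaptive sampling.** Let $k\ge3$. Take a clique on $n-2$ items and two randomly chosen items with no edges to it. Here $\mathrm{OPT}=0$, and the correct answer depends on whether those two items are adjacent. A non-adaptive learner needs $\Omega(n^2)$ queries to see that pair, so adaptivity is essential.

## 5 Discussion and Open Problems

For large $n$, our bounds determine the query complexity of agnostic $k$-clustering up to a universal constant. Two questions remain.

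- For $B<n<k^6\varepsilon^{-2}\log^2(k/\varepsilon)$, the bounds may differ by a factor $\log^5(k/\varepsilon)$. Is Theorem 2 tight throughout this range?
- Our lower bound of order $nk/\varepsilon$ uses the requirement that the output have at most $k$ clusters. What is the complexity if the learner may use more clusters while still competing with the best $k$-clustering?

## A Proof of Theorem 2

We prove separate lower bounds of order $\min\{n^2,n/\varepsilon^2\}$ and $\min\{n^2,nk/\varepsilon\}$. Against a random input, it suffices to consider deterministic algorithms that make at most $Q$ queries and never repeat one.

### A.1 Dense noise

Suppose first that $n\ge\varepsilon^{-2}$, and let $\gamma=225\varepsilon\le1/4$. Draw $x$ uniformly from $\{\pm1\}^V$ and view it as a clustering. Given $x$, draw the labels independently with means $1/2+\gamma x_ux_v$. Let $Z_{uv}=A_{uv}-\mathbb E[A_{uv}\mid x]$.

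By Hoeffding's inequality and a union bound, with probability at least $0.99$,

$$\Big|\sum_{u<v}\xi_u\xi_vZ_{uv}\Big|\le n^{3/2}\qquad\text{for all }\xi\in\{\pm1\}^V.$$

Give each cluster of a clustering $\sigma$ an independent random sign and average. This shows that the sum of $Z_{uv}$ over the pairs joined by $\sigma$ obeys the same bound. Hence, for all $\sigma$,

$$\mathrm{cost}(\sigma)-\mathrm{cost}(x)\ge2\gamma\,d(\sigma,x)-4n^{3/2}.$$

A successful output has cost at most $\mathrm{cost}(x)+\varepsilon n^2/2$, and so satisfies $d(\sigma,x)\le n^2/100$.

If two sign vectors both satisfy this inequality for the same $\sigma$, their Hamming distance $h$ obeys $h(n-h)\le n^2/50$. Thus $\min\{h,n-h\}\le n/25$, and any fixed $\sigma$ serves at most $2\cdot2^{n/4}$ sign vectors. By Fano's inequality, the transcript must carry $\Omega(n)$ information about $x$.

Given $x$ and the past, each answer has Kullback–Leibler divergence at most $4\gamma^2$ from a fair coin. The information is therefore at most $4\gamma^2Q$, which gives $Q=\Omega(n/\varepsilon^2)$.

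If $900^2\le n<\varepsilon^{-2}$, apply this result with the larger accuracy parameter $n^{-1/2}$ to get $\Omega(n^2)$. For $n<900^2$, it is enough that at least one query is necessary.

### A.2 Sparse clusters

We may assume $k\ge320$, since otherwise Section A.1 suffices. Suppose first that $\varepsilon\le1/8$ and $n\ge10k/\varepsilon$. Put $\gamma=8\varepsilon$ and $\Delta=\gamma n/k\ge80$. Draw $x$ uniformly from $[k]^V$. Each pair with $x_u=x_v$ is independently an edge with probability $\gamma$, and there are no other edges.

We help the algorithm by revealing $x_u$ as soon as $u$ appears in a positive answer or in at least $k/(2\gamma)$ queries. Let $R$ be the final set of revealed items.

At any time, consider an unrevealed $u$, and condition on the transcript and all other coordinates of $x$. The probability that $x_u=j$ is proportional to $(1-\gamma)^{d_j}$, where $d_j$ counts the queries between $u$ and items of class $j$. The normalizing sum is at least $k-\gamma\sum_jd_j\ge k/2$. Consequently,

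$$\Pr(uv\text{ is an edge}\mid\text{transcript})\le2\gamma/k\quad\text{whenever }u\text{ is unrevealed}.\tag{4}$$

Each of the two revelation rules thus contributes at most $4\gamma Q/k$ to $\mathbb E|R|$.

Suppose $Q\le c_0nk/\gamma$, and let $e(R)$ count the edges inside $R$. By Cauchy–Schwarz,

$$\mathbb E\,e(R)\le\Big(\mathbb E|R|\cdot\mathbb E\sum_u\deg(u)^2\Big)^{1/2}\le4\sqrt{c_0}\,\Delta n.$$

Let $E$ be the edge set and $J(\sigma)$ the number of pairs joined by $\sigma$. Every $k$-clustering has $J(\sigma)\ge J_0:=n^2/(2k)-n/2$. For small enough $c_0$, each of the following has probability at least $0.9$.

- $e(R)\le\Delta n/16$, by Markov's inequality.
- $|E|\ge\Delta n/4$, by Chebyshev's inequality, since the edge indicators are pairwise independent.
- $J(x)\le J_0+5n$, since $J(x)-J_0$ is nonnegative and has mean at most $n/2$.
- The output $\sigma$ joins at most $20\gamma J(\sigma)/k$ edges with an endpoint outside $R$, by (4).

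When all four hold,

$$\mathrm{cost}(\sigma)\ge|E|-2e(R)+(1-40\gamma/k)J_0,\qquad \mathrm{cost}(x)\le J_0+5n-|E|.$$

The difference is at least $\Delta n(\frac12-\frac18-\frac1{16}-\frac1{16})=\Delta n/4$. On the other hand, $\varepsilon\,\mathrm{cost}(x)\le\varepsilon n^2/k=\Delta n/8$. The algorithm therefore fails with probability at least $0.6$, so a correct algorithm needs $\Omega(nk/\varepsilon)$ queries.

If $80k\le n<10k/\varepsilon$, use the larger accuracy parameter $10k/n$ to get $\Omega(n^2)$. If $n<80k$, take $k-1$ isolated items and a clique on the rest. Adding one edge between isolated items keeps $\mathrm{OPT}=0$ and changes the unique optimal partition. Detecting such an edge takes $\Omega(k^2)=\Omega(n^2)$ queries. $\square$

## B Proofs

### Proof of Theorem 4

Write $L_j=L(v,j;z)$, $L^\star=\min_jL_j$ and $\beta_j=p_j(1-p_j)$. Since $L_j=w_j(1-p_j)+\sum_{i\ne j}w_ip_i$, we have

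$$\sum_iw_i\beta_i\le L^\star,\qquad w_i+w_j\le L_i+L_j\quad(i\ne j).\tag{5}$$

A discord count $X$ of size $m$ is $\mathrm{Bin}(m,2\beta_j)$, so $\mathbb E[1/(1+X)]\le1/(2m\beta_j)$. Also $\mathbb EW\le2L^\star$ by (5).

**One comparison.** Condition on the initial counts, which fixes $W$, $a$ and $q$. Write $m=m_r$. The score of $j$ is unbiased for $w_j(1-2p_j)$. Since $1+a_jX\ge\max\{1,a_j(1+X)\}$, its variance is at most

$$\min\left\{\frac{4w_j^2\beta_j}{m},\ \frac{2w_j\max\{w_j,W\}}{m^2}\right\}.\tag{6}$$

We claim that for $b\ne j$ with $g=L_j-L_b\ge0$,

$$g\cdot\Pr\big(\mathrm{Score}(j,r)\le\mathrm{Score}(b,r)\big)\le\frac{12(L_b+W)}m.\tag{7}$$

By (3), the difference of the scores has mean $g$. Let $\Sigma$ be its variance.

If $g\le L_b$, then $w_b+w_j\le3L_b$ by (5). The second bound in (6) gives $\Sigma\le18(L_b+W)^2/m^2$, and the left side of (7) is at most $\sqrt\Sigma$.

If $g>L_b$, then $w_b+w_j\le3g$. The first bound in (6), together with (5), gives $\Sigma\le12gL_b/m$. By Chebyshev's inequality, the left side of (7) is at most $\Sigma/g$. This proves the claim.

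**Accuracy.** Put $\tilde L_j=L_j+W$. Consider a call $\mathrm{Select}(\mathcal A,r)$, and let $b$ minimize the loss on $\mathcal A$. If $b\notin\Pi$, every member of $\Pi$ scored no higher than $b$. Since $q(\Pi)\ge q(\mathcal A)/2$, in all cases

$$\min_{j\in\Pi}L_j-L_b\le\frac2{q(\mathcal A)}\sum_{j\in\mathcal A}q_j(L_j-L_b)\,\mathbf 1\{j\text{ scored no higher than }b\}.$$

By (7), $\mathbb E\min_\Pi\tilde L\le(1+24/m_r)\min_{\mathcal A}\tilde L$. Again by (7), the final comparison of $j$ and $j'$ multiplies the smaller of their shifted losses by at most $1+12/m_r$ in expectation. Induction on the recursion, using concavity of the minimum, gives

$$\mathbb E\tilde L_J\le(L^\star+W)\prod_{r\ge0}\Big(1+\frac{24}{m_r}\Big)\Big(1+\frac{12}{m_r}\Big)\le(1+\varepsilon/3)(L^\star+W),$$

provided the constant in $m_0$ is large enough. Averaging over the initial counts yields $\mathbb EL_J\le L^\star+(\varepsilon/3)(L^\star+\mathbb EW)\le(1+\varepsilon)L^\star$.

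**Queries.** The initial counts cost at most $2km_0$ queries. By the definitions of $W$ and $a_j$, we have $q([k])\le q_{\rm tot}:=k+m_0$. The set $\mathcal A_r$ at depth $r$ therefore satisfies $q(\mathcal A_r)\le2^{-r}q_{\rm tot}$.

Let $\lambda_j=2m_0\beta_j=\mathbb EX_j$ and $\bar q_j=1+a_j\lambda_j$. Given the past, a call to $\mathrm{Score}(j,r)$ has expected cost at most $C2^{r/4}m_0\bar q_j$. Each member of $\mathcal A_r$ is scored at most twice at depth $r$. It remains to compare $\bar q$ with $q$. We have

$$\frac{\bar q_j^2}{q_j}\le2q_j+\frac{2a_j^2(\lambda_j-X_j)^2}{1+a_jX_j}\le2q_j+\frac{2(\lambda_j-X_j)^2}{1+X_j}.$$

For a binomial $X$ with mean $\lambda$, the expectation of $(\lambda-X)^2/(1+X)$ is at most $2$. For $\lambda\le1$ it is at most the variance. For $\lambda>1$ it equals $(\lambda+1)^2\,\mathbb E[1/(1+X)]-(\lambda+1)\le(\lambda+1)/\lambda$. Hence, by Cauchy–Schwarz,

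$$\mathbb E\sum_{j\in\mathcal A_r}\bar q_j\le\sqrt{2^{-r}q_{\rm tot}}\,\sqrt{2q_{\rm tot}+4k}\le3\cdot2^{-r/2}q_{\rm tot}.$$

Summing over $r$ gives $O(m_0q_{\rm tot})=O(B)$. With linear-time weighted median selection, the expected running time has the same order. $\square$

### Proof of Theorem 5

We need one uniform deviation bound, proved in Appendix C. Fix a weighted clustering $z^0$. For $\nu:V\to[0,\infty)$ of total mass $|\nu|$, let

$$\mathcal Z(\nu)=\Big\{z^0+x:\ x\ge0,\ \sum_jx(u,j)\le\nu(u)\text{ for all }u\Big\}.$$

**Lemma 7.** *For any items $v_1,\dots,v_r$ and independent uniform signs $\xi_i$,*

$$\mathbb E\sup_{z\in\mathcal Z(\nu)}\sum_{i=1}^r\xi_i\phi_z(v_i)\le4|\nu|\sqrt{r\log(2k)}.$$

Condition on an outcome of Lemma 3 that satisfies (2). Let $\sigma'$ be a core-respecting $k$-clustering of cost $\mathrm{OPT}'$.

**The seed problem.** Call the cores and seeds *units*. In step 4, a pair of units with mass product $\omega$ and edge density $p$ contributes $\omega(1-p)$ if joined and $\omega p$ if separated. Two copies of the same seed contribute nothing.

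Consider two assignments with true costs $Y$ and $Y'$. Each pair of units on which they differ contributes $\omega$ to $Y+Y'$. If step 3 is accurate, that pair contributes at most $\varepsilon\omega/4$ to the error in estimating $Y-Y'$. Thus step 4 finds an assignment within a factor $(1+\varepsilon/4)/(1-\varepsilon/4)\le1+\varepsilon$ of the best. This settles the case $N\le s$, so assume $N>s$.

Let $Y^\star$ be the cost of $z^{\rm core}+Ny$ when all units are assigned according to $\sigma'$. Costs involving cores are represented without bias, and the cost inside $U$ is multiplied in expectation by $1-1/s$. Hence $\mathbb EY^\star\le\mathrm{OPT}'$.

Set $M=200\,\mathrm{OPT}'+\mathrm{cost}(\tau)=O(\mathrm{OPT})$, and call a core *large* if it has more than $\sqrt M$ items. An assignment that joins two large cores differs from $\tau$ on more than $M$ pairs of core items, so its cost exceeds $200\,\mathrm{OPT}'$. In particular, $\sigma'$ separates the large cores.

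With probability at least $0.98$, step 3 is accurate and $Y^\star\le100\,\mathrm{OPT}'$. On this event, step 4 also separates the large cores. For the analysis, modify the algorithm off this event by substituting the assignment given by $\sigma'$. The modified algorithm always separates the large cores, and it always starts step 5 with cost at most $(1+\varepsilon)^3Y^\star$.

**One replacement.** Let $S$ be the multiset of seeds. For a multiset $T$, write $\phi_z(T)$ for the average of $\phi_z$ over $T$. Suppose that the set $T_r$ of unplaced items has size $r$, and let $z$ be the state just after $(1+\varepsilon)y$ is subtracted.

All terms in the cost are nonnegative, so the subtraction lowers the cost by at least $(1+\varepsilon)\phi_z(S)$. The next item is uniform in $T_r$. By Theorem 4, placing it raises the cost by at most $(1+\varepsilon)\phi_z(T_r)$ in conditional expectation. The expected net change is therefore at most

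$$(1+\varepsilon)\,\mathbb E\big[\phi_z(T_r)-\phi_z(S)\big].\tag{8}$$

**Sampling error.** Let $z^0$ put the large cores in fixed distinct clusters. Let $\nu_S$ give unit mass to each item outside the large cores, plus mass $2N/s$ for each occurrence of a seed. After renaming the clusters, which does not affect $\phi_z$, every state belongs to $\mathcal Z(\nu_S)$. Put $\Lambda=5N+2k\sqrt M$, so that $|\nu_S|\le\Lambda-2N$.

The set $T_r$ is a uniform $r$-subset of $U$, independent of $S$. We may generate it by drawing $r$ independent uniform items and extending their support at random to size $r$. By symmetry, the empirical measure of those draws has conditional mean uniform on $T_r$. Jensen's inequality, symmetrization and Lemma 7 now give

$$\mathbb E\sup_{z\in\mathcal Z(\nu_S)}\big[\phi_z(T_r)-\phi_z(U)\big]\le8\Lambda\sqrt{\log(2k)/r}.$$

For the seeds, the class depends on the sample itself. Introduce an independent copy $S'$ and replace $\phi_z(U)$ by $\phi_z(S')$ using Jensen's inequality. Then enlarge $\nu_S$ by mass $2N/s$ for each occurrence of an item in $S'$. The enlarged measure has mass at most $\Lambda$, and it is unchanged when the $i$th members of $S$ and $S'$ are exchanged. Symmetrization therefore applies, and Lemma 7 gives

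$$\mathbb E\sup_{z\in\mathcal Z(\nu_S)}\big[\phi_z(U)-\phi_z(S)\big]\le8\Lambda\sqrt{\log(2k)/s}.$$

**Conclusion.** Sum (8) over $r=1,\dots,N$. We have $\sum_rr^{-1/2}\le2N/\sqrt s$ because $N>s$, and $N\Lambda\le Ck^{3/2}\mathrm{OPT}$ by (2). The output of the modified algorithm thus has expected cost at most

$$(1+\varepsilon)^3\mathrm{OPT}'+CN\Lambda\sqrt{\log(2k)/s}\le(1+C\varepsilon)\mathrm{OPT}.$$

Its cost is never below $\mathrm{OPT}$. By Markov's inequality, it is a $(1+C\varepsilon)$-approximation with probability at least $0.95$, for a larger $C$.

Step 1 uses $O(nk\log(1/\varepsilon))=O(nB)$ queries. Step 3 uses $O(s^2+sk\varepsilon^{-2}\log(sk))=O(s^2)$. Step 5 uses $O(nB)$ queries and time in expectation. Indeed, a sample can be drawn in constant time from arrays of the placed items and seeds in each cluster. The seed arrays need adjusting only when $v$ is a seed, at total cost $O(s^2)$. We abort if step 5 exceeds a large constant multiple of its expected bound, which has probability at most $0.05$. Step 4 takes $k^{s+2k}\,\mathrm{poly}(s)$ time.

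The failure probabilities sum to at most $0.1+0.02+0.05+0.05<1/3$. Rescaling $\varepsilon$ proves the upper bound, and Theorem 2 gives the last assertion. $\square$

## C Proofs for the lemmas

### Proof of Lemma 1

Discard duplicate partitions. For each two candidates $\sigma,\tau$, sample uniformly from the pairs on which they differ. By Hoeffding's inequality, the stated number of queries estimates every ratio $(\mathrm{cost}(\sigma)-\mathrm{cost}(\tau))/d(\sigma,\tau)$ to within $\varepsilon/8$, with probability at least $1-\delta$.

Return a candidate $\hat\sigma$ whose largest estimated ratio is smallest. The best candidate $\sigma$ has all its estimated ratios at most $\varepsilon/8$, so $\hat\sigma$ does too. Hence $\mathrm{cost}(\hat\sigma)-\mathrm{cost}(\sigma)\le(\varepsilon/4)\,d(\hat\sigma,\sigma)$, and (1) finishes the proof. $\square$

### Proof of Lemma 3

**A rough clustering.** Pivot repeatedly chooses a uniform remaining item, queries it against all remaining items, and removes it together with its neighbors as a cluster. Run to completion, it has expected cost at most three times the minimum over all partitions [2], and hence at most $3\,\mathrm{OPT}$. We start new steps only while fewer than $200nk$ queries have been made. Any remaining items become singletons. Call the result $\tau_1$.

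Suppose that $r$ items remain and span $e>\mathrm{OPT}$ edges. The clustering $\sigma^\star$ joins at least $r(r/k-1)/2$ of their pairs, so

$$2e\ge e+\mathrm{OPT}\ge r(r/k-1)/2.$$

The next step uses at most $r$ queries and removes $1+2e/r\ge r/(2k)$ items in expectation. All steps that begin with $e>\mathrm{OPT}$ therefore use at most $2nk$ queries in expectation. With probability at least $0.99$, at most $\mathrm{OPT}$ edges remain when we stop. Comparing with the completed run and applying Markov's inequality, we get $\mathrm{cost}(\tau_1)\le301\,\mathrm{OPT}$ with probability at least $0.98$.

Keep the $2k$ largest clusters $V_1,V_2,\dots$ of $\tau_1$, or all of them if there are fewer. Make the set $V_0$ of all other items into singletons. This defines $\tau$.

If $V_0\ne\emptyset$, let $m$ be the size of the smallest kept cluster. Consider $V_0$ together with $m$ items from each kept cluster, a set of size $r\ge2km$. On this set $\tau_1$ joins at most $r(m-1)/2$ pairs, so

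$$d(\tau_1,\sigma^\star)\ge\frac r2\Big(\frac rk-m\Big)\ge\frac{r^2}{4k}.$$

Passing from $\tau_1$ to $\tau$ changes at most $rm/2\le r^2/(4k)$ pairs. By (1), we conclude that $|V_0|^2\le Ck\,\mathrm{OPT}$ and $\mathrm{cost}(\tau)\le C\,\mathrm{OPT}$.

**Finding the cores.** Let $F$ be the set of pairs on which $\tau$ errs, and let $n_i=|V_i|$. For each $i\ge1$ and $v\in V_i$, estimate $\deg_F(v)$ without bias from $\lceil C(n/n_i)\log(1/\varepsilon)\rceil$ uniform items. This takes $O(nk\log(1/\varepsilon))$ queries in total. Flag $v$ if the estimate is at least $n_i/16$. If at most half of $V_i$ is flagged, its unflagged items form a core. Otherwise $V_i$ supplies no core.

Put $f_i=\sum_{v\in V_i}\deg_F(v)$. Markov's inequality gives

$$\mathbb E|U\cap V_i|\le\min\{n_i,\ 32f_i/n_i\}\le\sqrt{32f_i}.$$

By Cauchy–Schwarz, $\mathbb E|U|\le|V_0|+C\sqrt{k|F|}$.

Let $Z$ be the set of unflagged items $v\in V_i$, over all $i\ge1$, with $\deg_F(v)>n_i/8$. By a Chernoff bound, an item of such degree escapes flagging with probability at most $\varepsilon$. Hence $\mathbb E\sum_{v\in Z}\deg_F(v)\le2\varepsilon|F|$. With probability at least $0.98$, we have both $|U|^2\le Ck\,\mathrm{OPT}$ and $\sum_{v\in Z}\deg_F(v)\le C\varepsilon\,\mathrm{OPT}$.

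**Cores need not be split.** For the analysis, change every label incident to $Z$ so that it agrees with $\tau$. This changes each cost by at most $C\varepsilon\,\mathrm{OPT}$. Let $F'$ be the new error set of $\tau$. Every item of a core $K$ has $F'$-degree at most $|K|/4$. It suffices to show that some optimum for the new labels respects the cores.

Take any $k$-clustering $\sigma$, and let $x_j$ be the fraction of $K$ in its cluster $j$. Move all of $K$ to a single cluster, choosing $j$ with probability $x_j$. Put $\theta=1-\sum_jx_j^2$. Under the new labels, the cost of $\sigma$ is $d(\sigma,\tau)$ plus one term $\pm1$ for each pair of $F'$, with sign determined by whether $\sigma$ agrees with $\tau$ there.

Since $K$ lies in one cluster of $\tau$, the expected contribution to $d(\sigma,\tau)$ from pairs leaving $K$ is unchanged. The contribution from pairs inside $K$ falls by $\theta|K|^2/2$. In expectation $\theta|K|$ items move, and each raises the $F'$ terms by at most $2\cdot|K|/4$. The expected cost therefore does not increase. Applying this to each core in turn proves the claim. $\square$

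### Proof of Lemma 7

We use Maurer's vector contraction inequality [16]. It states that if real functions $\psi_i$ and vector-valued functions $g_i$ on a countable set satisfy $|\psi_i(x)-\psi_i(x')|\le\kappa\|g_i(x)-g_i(x')\|_2$, then for independent uniform signs,

$$\mathbb E\sup_x\sum_i\xi_i\psi_i(x)\le\sqrt2\,\kappa\,\mathbb E\sup_x\sum_{i,j}\xi_{ij}g_{ij}(x).$$

By continuity, we may restrict $x$ to a countable dense set. Write $L(v_i,j;z^0+x)=L(v_i,j;z^0)+g_{i0}(x)+g_{ij}(x)$, where

$$g_{i0}(x)=\sum_{u\ne v_i}\sum_bx(u,b)A_{uv_i},\qquad g_{ij}(x)=\sum_{u\ne v_i}x(u,j)(1-2A_{uv_i})\quad(j\in[k]).$$

The functions $\psi_i(x)=\phi_{z^0+x}(v_i)$ satisfy the hypothesis with $\kappa=\sqrt2$. Moreover,

$$\sum_{i,j}\xi_{ij}g_{ij}(x)=\sum_{u,b}x(u,b)\,\zeta_{ub},$$

where each $\zeta_{ub}$ is a sum of at most $2r$ independent uniform signs. The supremum is at most $\sum_u\nu(u)\max_b|\zeta_{ub}|$. The sub-Gaussian maximal inequality gives $\mathbb E\max_b|\zeta_{ub}|\le2\sqrt{r\log(2k)}$, and the lemma follows. $\square$

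## D Proof of Theorem 6

We begin with an estimation lemma for arbitrary set systems. Let $\ell=\lceil\log_2(1/\varepsilon)\rceil$.

**Lemma 8.** *Let $P$ be a finite set and $F\subseteq P$ an unknown set of size at most a known $M$. Let $\mathcal D$ be a family of at most $e^H$ subsets of $P$, each of size at most $2M$, where $H\ge C\log(2\ell)$. With an expected*

$$O\!\left(\frac{\ell^3H|P|}{\varepsilon M}+\frac{\ell^2H}{\varepsilon^2}\right)$$

*membership queries to $F$, one can estimate $|D\cap F|$ to within $3\varepsilon M$ for all $D\in\mathcal D$ simultaneously, with probability at least $0.99$.*

*Proof.* For each $i\in[\ell]$ we first construct $R_i\subseteq P$ such that

$$|R_i|\le2^{i+2}M,\qquad|(D\cap F)\setminus R_i|\le2^{1-i}M\quad\text{for all }D\in\mathcal D.\tag{9}$$

Put $\lambda=2^{-i}M$ and start with $R=\emptyset$. For $t=2^i,2^{i-1},\dots,2$, query a fresh sample containing each element of $P$ independently with probability $p=\min\{1,C\ell^2H/\lambda\}$. Then add to $R$ the union of $t$ members of $\mathcal D$, with repetitions allowed, that covers the most sampled elements of $F\setminus R$. Let $R_i$ be the final set. It is a union of at most $2^{i+1}$ members, which gives the size bound.

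Let $h_t(R)$ be the largest number of elements of $F\setminus R$ covered by $t$ members. We claim that after $j$ steps, the current $t$ and $R$ satisfy $h_t(R)\le(1+j/\ell)\lambda t$. This holds initially because $|F|\le M$.

Assume that it holds before a step, so that $h_t(R)\le2\lambda t$. By Bernstein's inequality and a union bound over at most $e^{tH}$ unions, every sampled coverage divided by $p$ is within $\lambda t/(4\ell)$ of its mean, except with probability $e^{-H}$. The chosen union $G$ then covers at least $h_t(R)-\lambda t/(2\ell)$ elements of $F\setminus R$. Keeping a random two thirds of any $3t/2$ members shows that $h_{3t/2}(R)\le\frac32h_t(R)$. Therefore

$$h_{t/2}(R\cup G)\le h_{3t/2}(R)-|(G\cap F)\setminus R|\le\frac{h_t(R)}2+\frac{\lambda t}{2\ell}.$$

This proves the claim. After $i\le\ell$ steps we have $t=1$, and (9) follows. Over all $i$, these constructions use $O(\ell^3H|P|/(\varepsilon M))$ queries in expectation.

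Now let $P_i=R_i\setminus\bigcup_{j<i}R_j$. Every $D$ satisfies $|D\cap F\cap P_i|\le2^{2-i}M$. Sample the elements of $P_i$ afresh with probability

$$p_i=\min\{1,\ C\ell H2^{-i}/(\varepsilon^2M)\},$$

and estimate $|D\cap F|$ by weighting each sampled element of $D\cap F\cap P_i$ by $1/p_i$. Omitting the elements outside $\bigcup_iP_i$ creates a bias of at most $2\varepsilon M$. The variance is at most $4\varepsilon^2M^2/(CH)$, and each random summand is at most $2\varepsilon M/(CH)$. By Bernstein's inequality and a union bound, all deviations are at most $\varepsilon M$, except with probability $e^{-H}$.

This last stage uses $\sum_ip_i|P_i|=O(\ell^2H/\varepsilon^2)$ queries in expectation. The total failure probability is at most $(\ell^2+1)e^{-H}\le0.01$. $\square$

We now prove the theorem. If $n\le B$, query everything. If $n\ge k^6\varepsilon^{-2}\log^2(k/\varepsilon)$, use Theorem 5. In the remaining range, $k,1/\varepsilon\le n$ and $\log n=O(\log(k/\varepsilon))$, so it suffices to use $O(nB\log^5n)$ queries.

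Apply Lemma 3 and assume (2). Let $F$ be the error set of $\tau$. We build a list of candidates, starting with $\tau$ if it has at most $k$ clusters. This handles $\mathrm{OPT}=0$. For each power of two $M\in[1,2n^2]$, we add the output of the procedure below, aborting it after $CnB\log^4n$ queries. If $\mathrm{OPT}\ge1$, one of these values satisfies

$$\max\{|F|,\ \mathrm{OPT}',\ |U|^2/k\}\le M\le C\,\mathrm{OPT}.$$

We analyze the procedure for that value.

For a core-respecting $k$-clustering $\sigma$, let $D_\sigma$ be the set of pairs on which it differs from $\tau$. Then

$$\mathrm{cost}(\sigma)=|F|+|D_\sigma|-2|D_\sigma\cap F|.\tag{10}$$

Consider only those $\sigma$ with $|D_\sigma|\le2M$. There are at most $k^n$ of them, and by (1) they include one of cost $\mathrm{OPT}'$.

Partition $V$ into the cores and the singletons of $U$. A *block* is the set of all pairs between two parts, so each $D_\sigma$ is a union of blocks. At most $2kn$ blocks involve a core. Call such a block *heavy* if it has at least $M/n$ pairs. The densities $f$ of $F$ in the heavy blocks sum to at most $n$.

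For each heavy block, take $\lceil C\varepsilon^{-1}\log n\rceil$ samples, let $\hat f$ be their mean, and put $\bar f=2\hat f+\varepsilon$. Then estimate $f$ from $\lceil C\bar f\varepsilon^{-2}\log n\rceil$ fresh samples. By Bernstein's inequality, with probability at least $0.99$, every heavy block has $f\le\bar f\le4f+2\varepsilon$ and estimation error at most $\varepsilon$. This takes $O(nB\log n)$ queries and contributes an error of at most $2\varepsilon M$ to each $|D_\sigma\cap F|$.

The other blocks form a set $P$ of at most $|U|^2+2kM\le3kM$ pairs. Apply Lemma 8 to $F\cap P$ and the sets $D_\sigma\cap P$, with $H=Cn\log k$. This takes $O(nB\log^4n)$ queries in expectation. For a large enough constant, the abort adds at most $0.01$ to the failure probability.

All the quantities $|D_\sigma\cap F|$ are now known to within $5\varepsilon M$. Minimizing the resulting estimate of (10), without its constant term, gives a clustering of cost at most $\mathrm{OPT}'+20\varepsilon M\le(1+C\varepsilon)\mathrm{OPT}$.

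Finally, apply Lemma 1 with $\delta=0.01$ to the $O(\log n)$ candidates, and rescale $\varepsilon$. The total number of queries is $O(nB\log^5n)$, and the failure probability is below $1/3$. $\square$

## References

[1] N. Ailon, R. Begleiter and E. Ezra. Active learning using smooth relative regret approximations with applications. *JMLR*, 2014. arXiv:1110.2136.

[2] N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 2008.

[3] N. Ailon and Z. Karnin. A note on: No need to choose: How to get both a PTAS and sublinear query complexity. arXiv:1204.6588, 2012.

[4] N. Bansal, A. Blum and S. Chawla. Correlation clustering. *Machine Learning*, 2004.

[5] M. Bressan, N. Cesa-Bianchi, A. Paudice and F. Vitale. Correlation clustering with adaptive similarity queries. *NeurIPS*, 2019.

[6] T. Cao and A. Krishnamurthy. Disagreement-based combinatorial pure exploration: sample complexity bounds and an efficient algorithm. *COLT*, 2019.

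[7] V. Cohen-Addad, E. Lee, S. Li and A. Newman. Handling correlated rounding error via preclustering: a 1.73-approximation for correlation clustering. *FOCS*, 2023.

[8] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[9] D. García-Soriano, K. Kutzkov, F. Bonchi and C. Tsourakakis. Query-efficient correlation clustering. *WWW*, 2020.

[10] I. Giotis and V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2006.

[11] O. Goldreich, S. Goldwasser and D. Ron. Property testing and its connection to learning and approximation. *Journal of the ACM*, 1998.

[12] S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.

[13] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[14] M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.

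[15] C. Mathieu and W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.

[16] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

[17] A. Mazumdar and B. Saha. Clustering with noisy queries. *NeurIPS*, 2017.

[18] R. Zhou and C. Tian. Approximate top-$m$ arm identification with heterogeneous reward variances. *AISTATS*, 2022.
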